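# FedLift: Quasi-Polynomial Soft Clustered Learning of Gaussian Sources with Random Mixture Weights

Claude

*Autonomous unpublished manuscript*

## Abstract

In soft clustered federated learning, each client samples from its own mixture of $S$ source distributions. With worst-case mixture weights, learning even Gaussian sources in $\mathbb R^d$ costs $d^{\Omega(S)}$ for statistical query algorithms. We show that this barrier requires finely tuned weights. Fix any $S$ Gaussians with bounded means and covariances. Then draw a single weight vector, either uniformly from the simplex or as an inverse-polynomial perturbation of an arbitrary one. From $(dS/\epsilon)^{O(\log S)}$ samples of this one mixture, our algorithm **FedLift** finds, with high probability and in time $(dS/\epsilon)^{O(\log^2S)}$, a list that approximates every source within $\epsilon$. It needs no initialization, and the sources need not be separated or generic. For polynomially conditioned covariances, this gives quasi-polynomial density estimation. If the overlap between sources is also below an inverse polynomial, it gives the cluster models with no remaining error. For list recovery from quasi-polynomially many samples, the exponent $\log^2S$ is optimal up to a factor $(\log\log S)^2$.

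## 1 Introduction

Federated learning (FL) trains models on data that stays with many clients, and these clients rarely share one distribution. Clustered FL explains their differences by a small number of sources and trains one model per source (Ghosh et al. 2020). *Soft* clustered FL lets a client draw from several sources at once, in proportions that nobody knows (Marfoq et al. 2021; Ruan and Joe-Wong 2022). The sources must then be found from data in which none of them appears alone.

Ruan and Joe-Wong's analysis of their algorithm **FedSoft** leaves two problems open. First, *it starts from centers that are already near the optimal cluster models*. Second, *its bound retains an error caused by misclassified samples*.

The first problem runs into a known obstacle. FedSoft's synthetic benchmark is linear regression with Gaussian features. Once each source has its own feature distribution, a local distribution is a general mixture of $S$ Gaussians. Known algorithms for such mixtures have a dimension exponent that grows at least linearly in $S$. For statistical query (SQ) algorithms this is unavoidable, even when the sources barely overlap (Diakonikolas, Kane, and Stewart 2017).

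However, the hard instances choose their weights so that low-order moments cancel exactly. FedSoft's experiments suggest a different model. For $S>2$ they use a *random partition*: the sources are fixed first, and a client's weights are then drawn uniformly from the simplex. This leads to the following question.

*If an adversary chooses the Gaussians and chance chooses the weights, is the mixture still exponentially hard to learn?*

We show that it is not. We do not even need to compare clients with different weights, because one local distribution suffices.

Our algorithm **FedLift** arranges moments of order $O(\log S)$ into matrices on which every Gaussian has low rank. Cancellations can normally make the kernel of such a matrix useless for finding individual sources. We prove that with random weights, a left and a right kernel vector together annihilate *each source separately*, and that this survives noise with only polynomial loss. We thus obtain a polynomial equation among $O(\log S)$ projections of a source's parameters. Guessing $O(\log^2S)$ numbers and solving these equations along nearby projections then recovers the entire source.

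Our *contributions* are as follows. For arbitrary bounded Gaussian sources and one random weight vector, we compute in quasi-polynomial time a list that approximates every source. To our knowledge, no dimension exponent $o(S)$ was known in this setting. For polynomially conditioned covariances we also learn the local distributions. Under a further small-overlap condition we learn the cluster models to any accuracy, which resolves both problems above for these sources. Finally, we prove a nearly matching lower bound on the list size. The sample sizes are quasi-polynomial and the constants are large, so these results concern computational complexity and do not give a practical training method.

## 2 Related Works

Soft clustered FL algorithms usually alternate between estimating weights and updating models. Their guarantees give stationarity (Marfoq et al. 2021) or need a good initialization (Ruan and Joe-Wong 2022; Tian, Weng, and Feng 2024). Salehi et al. (2026) recover source models using a shared feature covariance, nearly pure clients, and public data labeled by source. Lee, Gilad-Bachrach, and Caruana (2013) exploit several datasets with different weights on the same components.

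Algorithms for a single Gaussian mixture fall into three types.

The first type allows arbitrary components and is polynomial only for fixed $S$ (Moitra and Valiant 2010; Belkin and Sinha 2010; Bakshi et al. 2022). A recent density estimator takes time $d^{\mathrm{poly}(S)\log(1/\epsilon)}$ for inverse-polynomial weights (arXiv:2612.38154). Unlike ours, these results allow adversarial weights, and several need no conditioning assumption.

The second type restricts the components. Diakonikolas and Kane (2020) learn spherical mixtures in time $\mathrm{poly}(dS/\epsilon)+(S/\epsilon)^{O(\log^2S)}$, and Do and Dao (2026) give polynomial-time density estimation for location mixtures. Buhai and Steurer (2023) and Anderson et al. (2024) reduce the dimension exponent for separated mixtures with a common covariance. The latter also treat zero means.

The third type randomly perturbs the means or covariances (Bhaskara et al. 2014; Ge, Huang, and Kakade 2015), which puts the components in general position. We leave the components adversarial and randomize only the weights.

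On the negative side, the SQ bound above has cryptographic counterparts (Bruna et al. 2021), and exactly equal weights still cost $d^{\Omega(\log S)}$ for SQ algorithms (Diakonikolas et al. 2025).

The closest work is that of Diakonikolas and Kane (2020). We follow their plan of finding polynomials that nearly vanish on the parameters, enumerating candidates, and fitting a mixture. They obtain the polynomials from positivity of deconvolved moments, which requires a known covariance. We replace positivity by a noise-stable form of a classical fact about matrix spaces (Flanders 1962). Our unbalanced moment matrices are related to the projected partial derivatives of Garg, Kayal, and Saha (2020), who learn non-degenerate sums of powers. Reconstruction from nearby projections is due to Kalai, Moitra, and Valiant (2010).

## 3 Formulation and Algorithm

**Mixture of distributions.** There are $S\ge2$ sources $\mathcal P_s=\mathcal N(\mu_s,\Sigma_s)$ on $\mathbb R^d$. A data point may include a response, so this covers linear regressions with source-specific Gaussian features, coefficients and noise levels. For a loss $\ell$, the cluster risk is $F_s(c)=\mathbb E_{\mathcal P_s}\ell(c;X)$, and the cluster model $c_s^*$ minimizes it.

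After the sources are fixed, a weight vector $u$ is drawn. We observe independent samples from
$$\mathcal P=\sum\nolimits_su_s\mathcal P_s .$$
These samples may sit at one client, or be spread over clients that share $u$. Neither $u$ nor the source of any sample is observed. We count operations in real arithmetic, and $\|\cdot\|_\infty$ denotes the largest absolute entry.

**Moment matrices.** Choose positive integers $a,b,m,D$ and put $t=a+b$. We call them *admissible* if
$$\min\left\{\binom ma,\binom{D-m}b\right\}\ge2(t+1)S\binom{m+1+b}{b}.\tag{1}$$
Let $N$ be the number of subsets of $[D]$ of size at most $t$. We will be able to take $D=O(\log S)$ and $N=S^{O(1)}$.

A *frame* $\omega=(z,G)$ consists of $z\in\mathbb R^d$ and a matrix $G$ with columns $g_1,\dots,g_D\in\mathbb R^d$. Write $Z=\langle z,X\rangle$, $Y=G^\top X$ and $Y^A=\prod_{i\in A}Y_i$. For a distribution $P$ and $0\le j\le t$, define
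$$M^j(P,\omega)_{A,B}=\mathbb E_P\big[Z^jY^AY^B\big].$$
Here $A$ ranges over the $a$-subsets of $[m]$, and $B$ over the $b$-subsets of $[D]\setminus[m]$. Let $\hat M^j$ be the same matrix for the empirical distribution.

**Kernel polynomials.** For a threshold $\eta>0$, form the regularized kernel projectors
$$L=\Big(I+\eta^{-2}\sum\nolimits_j\hat M^j\hat M^{j\top}\Big)^{-1},\qquad R=\Big(I+\eta^{-2}\sum\nolimits_j\hat M^{j\top}\hat M^j\Big)^{-1}.$$
A *pivot* $\pi=(A_0,B_0)$ selects one column of each. It defines
$$p_{\omega,\pi}(y)=\Big(\sum\nolimits_AL_{A,A_0}\,y^A\Big)\Big(\sum\nolimits_BR_{B,B_0}\,y^B\Big),$$
a multilinear homogeneous polynomial of degree $t$. We will show that it nearly vanishes at $G^\top\Sigma_sz$ for every $s$.

To find means, we also smooth this polynomial by a candidate covariance $\hat\Sigma$:
$$p^{\hat\Sigma}_{\omega,\pi}=\exp\Big(\tfrac12\sum\nolimits_{i,k}(G^\top\hat\Sigma G)_{ik}\,\partial_i\partial_k\Big)p_{\omega,\pi}.$$
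The result is multilinear and has the same coefficients in degree $t$.

**Algorithm design.** Write $\partial_C=\prod_{i\in C}\partial_i$. A *branch* is a pair $(\pi,C)$ with $C\subseteq[D]$ and $1\le|C|\le t$. We always put $i=\min C$.

For a multilinear $p$, the function $\partial_{C\setminus\{i\}}p(y)$ is affine in $y_i$. Let $\mathrm{Root}(p,C,\tilde v)$ be its zero when $y_k=\tilde v_k$ for all $k\ne i$. If its slope is zero, the current candidate is discarded. Let $G[i,k]$ denote $G$ with $g_i$ replaced by $g_i+\tau e_k$. The step $\tau$, the threshold $\eta$ and a grid $\mathcal V\subset\mathbb R^D$ are specified in Appendix A.2.

> **Algorithm 1: FedLift**
>
> 1. Clients report their sums of all monomials of degree at most $2t$.
>
> 2. The server draws $z,G,G',G''$ with independent entries uniform on $[-1,1]$, and sets $g_0=z$.
>
> 3. *Columns.* For each $h=0,\dots,D$, each branch and each $\tilde v\in\mathcal V$, add to the set $\mathcal W_h$ the vector with entries
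> $$w_k=\big[\mathrm{Root}(p_{(g_h,\,G'[i,k]),\pi},C,\tilde v)-\tilde v_i\big]/\tau .$$
>
> 4. *Covariances.* For each $(w^0,\dots,w^D)\in\mathcal W_0\times\dots\times\mathcal W_D$ and each branch, put $z^j=z+\tau e_j$ and $\tilde v^j=(\langle w^h,z^j\rangle)_{h=1}^D$. Form and symmetrize the matrix
> $$\hat\Sigma_{kj}=\big[\mathrm{Root}(p_{(z^j,\,G[i,k]),\pi},C,\tilde v^j)-\tilde v^j_i-\tau w^0_k\big]/\tau^2 .$$
>
> 5. *Means.* For each such $\hat\Sigma$, each branch and each $\tilde v\in\mathcal V$, output $(\hat\mu,\hat\Sigma)$, where
> $$\hat\mu_k=\big[\mathrm{Root}(p^{\hat\Sigma}_{(0,\,G''[i,k]),\pi},C,\tilde v)-\tilde v_i\big]/\tau .$$

Line 3 finds candidates for the vectors $\Sigma_sg_h$, and line 4 extends them to all of $\Sigma_s$. Both use finite differences. One branch is used for all coordinates, which keeps the enumeration small. Only line 1 involves the clients.

## 4 Recovery Analysis

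Our list guarantee uses the first two assumptions below. The last two are needed only where stated.

**Assumption 1.** (Bounded Gaussian sources) Each source is Gaussian, with $\|\mu_s\|_\infty\le1$ and $\|\Sigma_s\|_\infty\le1$.

**Assumption 2.** ($\phi$-smooth weights) For each $s$, write $u=u_se_s+(1-u_s)u'$ with $u'_s=0$. Given $u'$, the weight $u_s$ has a density bounded by $\phi$.

**Assumption 3.** (Conditioning) $\Sigma_s\succeq I/\kappa$ for every $s$.

**Assumption 4.** ($\zeta$-overlap) Some partition $R_1,\dots,R_S$ of $\mathbb R^d$, unknown to the algorithm, has $\mathcal P_s(R_s)\ge1-\zeta$ for every $s$.

Assumption 1 fixes the scale and permits singular covariances. Assumption 2 holds with $\phi=S-1$ for the random partition. Assumption 4 plays the role of the misclassification bound in FedSoft's analysis, but it does not give us a classifier.

Throughout, $\epsilon,\beta\in(0,1/2)$ and $Q=dS/(\epsilon\beta)$. The algorithms are given $S$, $\phi$ and, where relevant, $\kappa$. Probabilities are over the weights, the samples and the algorithm's coins. All proofs are in the appendix.

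The randomness of the weights enters through one lemma.

**Lemma 1.** (Kernels of a random pencil) *Let $U,V$ be real $N_1\times N_2$ matrices and let $\eta>0$. Let $x$ be a real random variable with density at most $\phi$, and put $M=U+xV$. With probability at least $1-\beta$, all vectors $l,r$ with $\|l\|,\|r\|\le1$ and $\|M^\top l\|,\|Mr\|\le\eta$ satisfy*
$$|l^\top Vr|\le16\,\phi\,(N_1+N_2)^3\,\eta/\beta .$$

For exact kernels, this is the classical observation that $l^\top Vr\ne0$ would allow the rank of $M$ to increase. Lemma 1 needs no spectral gap, and its loss is polynomial in the matrix size. That is what makes it usable with estimated moments.

**Theorem 1.** (List recovery of all sources) *Suppose Assumptions 1 and 2 hold and $a,b,m,D$ are admissible. FedLift uses $\phi^2(NQ)^{O(t)}$ samples and $\phi^2(NQ)^{O(D^2)}$ time, and outputs $(NQ)^{O(D^2)}$ pairs. With probability at least $1-\beta$, for every $s$ one of these pairs satisfies*
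$$\|\hat\mu-\mu_s\|_\infty\le\epsilon,\qquad\|\hat\Sigma-\Sigma_s\|_\infty\le\epsilon.\tag{2}$$

**Corollary 1.** *Under Assumptions 1 and 2, the guarantee of Theorem 1 is achieved with $\phi^2Q^{O(\log S)}$ samples, $\phi^2Q^{O(\log^2S)}$ time and list size $Q^{O(\log^2S)}$. For each fixed $c>0$, it is also achieved with $\phi^2Q^{O_c(1)}$ samples and $\phi^2Q^{O_c(S^c)}$ time.*

Once the list is known, personalization is a convex problem. This holds for every client, whether or not its own weights are random.

**Theorem 2.** (Learning local distributions) *Suppose Assumptions 1 to 3 hold. With $\phi^2(\kappa Q)^{O(\log^2S)}$ samples and time, one can compute a mixture of $(\kappa Q)^{O(\log^2S)}$ Gaussians that is within total variation distance $\epsilon$ of $\mathcal P$, with probability at least $1-\beta$. The same holds for any other mixture of the same sources, given that many further samples from it.*

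Theorem 2 requires no separation. When the sources overlap little, we can also select them from the list.

**Theorem 3.** (Recovery of cluster models) *There is a universal $c>0$ with the following property. Suppose Assumptions 1 to 4 hold with $\zeta\le c\beta/(\phi S^3)$. With $(\phi\kappa Q)^{O(\log^2S)}$ samples and time, one can compute $S$ Gaussians $\hat{\mathcal P}_s$ and weights $\hat u_s$ such that, with probability at least $1-\beta$ and up to relabeling,*
$$\mathrm{TV}(\hat{\mathcal P}_s,\mathcal P_s)\le\epsilon,\qquad|\hat u_s-u_s|\le\epsilon\qquad\text{for all }s.$$
*On this event, let $\hat c_s$ minimize the risk under $\hat{\mathcal P}_s$. Then $F_s(\hat c_s)\le F_s(c_s^*)+2\epsilon$ for any loss with values in $[0,1]$, and $F_s(\hat c_s)\le(1+O(\epsilon))F_s(c_s^*)$ for linear least squares.*

The condition on $\zeta$ does not involve $\epsilon$. For fixed sources that meet it, the error tends to zero even though a positive fraction of samples is always misclassified.

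Finally, the list in Corollary 1 cannot be much shorter.

**Theorem 4.** (Lower bound on the list size) *There is a universal $C$ with the following property. Let $n,d\ge2$, $\Lambda=C\log(nd)$ and $S>\Lambda^d$, and let $u$ be uniform on the simplex. Suppose an algorithm uses $n$ samples and outputs at most $J$ pairs. If, for all sources satisfying Assumption 1, it achieves (2) for every $s$ with probability at least $1/2$, then*
$$J\ge\tfrac1{32}(\epsilon d\Lambda)^{-d(d-1)/2}.$$

Take $\epsilon=1/S$, constant $\beta$, and $n$ quasi-polynomial in $S$. We may then choose $d=\Theta(\log S/\log\log S)$, which gives $J\ge Q^{\Omega(\log^2S/(\log\log S)^2)}$. This bound concerns list recovery only. It does not rule out faster algorithms for Theorems 2 and 3.

## 5 Mixture Patterns

We report no experiments. Instead, we check Assumption 2 for the mixture patterns used to evaluate FedSoft.

- **Random partition.** Cutting $[0,1]$ at $S-1$ uniform points makes $u$ uniform on the simplex. Then $u_s\sim\mathrm{Beta}(1,S-1)$ independently of $u'$, so $\phi=S-1$.

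- **Perturbed fixed partitions.** Let $u^0$ be any weight vector, such as a 10:90 or 30:70 split, and let $\sigma\in(0,1]$. Put $\lambda_s=u^0_s+\sigma\xi_s/S$ with independent $\xi_s$ uniform on $[1,2]$, and let $u=\lambda/\|\lambda\|_1$. Then $\|u-u^0\|_1\le4\sigma$. The coordinates other than $\lambda_s$ sum to at least $\sigma/2$, and $\|\lambda\|_1\le3$. Hence $\partial u_s/\partial\lambda_s\ge\sigma/18$, and we may take $\phi=18S/\sigma^2$.

- **Exact fixed partitions.** These violate Assumption 2, and some such assumption is needed. For $d\ge\mathrm{poly}(S)$, SQ algorithms that learn a mixture with adversarial weights need $2^{d^{\Omega(1)}}$ queries or queries of accuracy $d^{-\Omega(S)}$ (Diakonikolas, Kane, and Stewart 2017).

## 6 Conclusion

For bounded Gaussian sources, one random weight vector reduces the cost of listing all sources to a quasi-polynomial. With polynomial conditioning this yields the local distributions, and with small overlap it yields the cluster models without a warm start or a remaining error. Whether these last two tasks can be done in polynomial time from a single randomly weighted mixture remains open.

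## A Proof of Theorems

### A.1 Proof of Lemma 1

Put $n_0=N_1+N_2$ and
$$H(x)=\begin{pmatrix}0&U+xV\\(U+xV)^\top&0\end{pmatrix},\qquad T(x)=\big(I+\mathrm i\,H(x)/\eta\big)^{-1}.$$
Since $H$ is real symmetric, we have $\|T\|\le1$, $T^\top=T$ and $T'=-(\mathrm i/\eta)\,TH'T$.

By Cramer's rule, the real and imaginary parts of each entry of $T$ are ratios of real polynomials of degree at most $2n_0$. They take values in $[-1,1]$. Unless constant, such a function takes each value at most $2n_0$ times, so its total variation on $\mathbb R$ is at most $4n_0$. Summing over entries gives $\mathbb E\|T'(x)\|\le8\phi n_0^3$. By Markov's inequality, with probability at least $1-\beta$,
$$\|TH'T\|\le8\phi n_0^3\eta/\beta .$$

Let $v=(l,0)$ and $w=(0,r)$. Then $\|T^{-1}v\|^2=\|v\|^2+\|Hv\|^2/\eta^2\le2$, and likewise for $w$. The claim follows from
$$l^\top Vr=v^\top H'w=(T^{-1}v)^\top\,TH'T\,(T^{-1}w).\qquad\blacksquare$$

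### A.2 Proof of Theorem 1

Set $\beta'=\beta/(3S)$ and
$$\tau=\frac{\beta'}{50\,tN^4D^2d^2},\qquad\theta_3=\frac{\epsilon\tau}6,\qquad\theta_2=\frac{\tau^2\theta_3^2}{6d^2D^2},\qquad\theta_1=\frac{\tau\theta_2}{24dD},$$
$$K=\frac{16\phi(2N)^3(D+3)(t+1)}{\beta'},\qquad\eta=\frac{\theta_1^t}{100(2d)^t(K+1)}.$$
The grid is $\mathcal V=(\theta_1/D)\mathbb Z^D\cap[-2d^2,2d^2]^D$. Note that $\theta_1\le\theta_2\le\theta_3\le1$.

The $D+3$ *base frames* are $(g_h,G')$ for $0\le h\le D$, together with $(z,G)$ and $(0,G'')$. We first prove four lemmas.

**Lemma 2.** *Let $P=\mathcal N(\mu,\Sigma)$ satisfy Assumption 1, and let the entries of $\omega$ lie in $[-1,1]$.*

*(a) Each $M^j(P,\omega)$ has rank at most $\binom{m+1+b}b$.*

*(b) There are $\gamma_0,\dots,\gamma_t$ with $\sum_j|\gamma_j|\le4(2d)^t$ such that every homogeneous polynomial $p$ of degree $t$ satisfies*
$$p(G^\top\Sigma z)=\sum\nolimits_j\gamma_j\,\mathbb E_P[Z^jp(Y)].$$

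*Proof.* (a) The vector $(Y_{m+1},\dots,Y_D)$ is an affine function of $(Z,Y_1,\dots,Y_m)$ plus independent noise. So $\mathbb E[Y^B\mid Z,Y_1,\dots,Y_m]$ is a polynomial of degree at most $b$ in $m+1$ variables. Column $B$ is the image of this polynomial under a linear map that does not depend on $B$.

(b) Let $Z$ have mean $\mu_Z$ and variance $\sigma_Z^2$, so that $|\mu_Z|,\sigma_Z\le d$. Exponential tilting shifts a Gaussian:
$$\mathbb E\big[e^{\lambda(Z-\mu_Z)-\lambda^2\sigma_Z^2/2}\,p(Y)\big]=\mathbb E\,p(Y+\lambda G^\top\Sigma z).$$
The coefficient of $\lambda^t$ on the right is $p(G^\top\Sigma z)$. Write the coefficient of $\lambda^t$ in the exponential as $\sum_j\gamma_jZ^j$. For every $\lambda>0$,
$$\sum\nolimits_j|\gamma_j|\le\lambda^{-t}\exp\big(\lambda(1+d)+\lambda^2d^2/2\big).$$
Take $\lambda=1/(2d)$. $\blacksquare$

We next fix the sample size. A monomial of degree at most $2t$ has second moment at most $(1+\sqrt{4t})^{4t}$ under $\mathcal P$. By Chebyshev's inequality and a union bound, $\phi^2(NQ)^{O(t)}$ samples estimate all these moments within $\eta/(2\sqrt{t+1}\,Nd^{2t})$, with probability at least $1-\beta/3$. Then, at every base frame,
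$$\|\hat M^j-M^j(\mathcal P,\omega)\|\le\frac{\eta}{2\sqrt{t+1}}\qquad(0\le j\le t).\tag{3}$$

**Lemma 3.** *Fix $s$. Outside an event of probability $\beta'$, inequality (3) implies that every base frame $\omega$ has a pivot $\pi$ for which $p=p_{\omega,\pi}$ has a coefficient at least $1/7$ and satisfies*
$$|p(G^\top\Sigma_sz)|\le\theta_1^t/25,\qquad|\mathbb E_{\mathcal P_s}p(Y)|\le\theta_1^t/25.\tag{4}$$
*Here $(z,G)$ denotes the frame $\omega$.*

*Proof.* Write $M^j=M^j(\mathcal P,\omega)$. By Lemma 2(a) and (1), the common left kernel of $M^0,\dots,M^t$ has dimension at least half the number of rows. By (3), the quadratic form $\sum_j\hat M^j\hat M^{j\top}$ is at most $\eta^2/4$ on unit vectors of this kernel. So at least half the eigenvalues of $L$ are at least $4/5$, and some diagonal entry $L_{A_0,A_0}$ is at least $2/5$. In the same way, some $R_{B_0,B_0}$ is at least $2/5$. For this pivot, the coefficient of $y^{A_0\cup B_0}$ is at least $4/25>1/7$.

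Let $l$ and $r$ be the selected columns. They have norm at most 1. Since $x/(1+x^2/\eta^2)\le\eta/2$ for all $x$, we have $\|\hat M^{j\top}l\|,\|\hat M^jr\|\le\eta/2$. By (3), $\|M^{j\top}l\|,\|M^jr\|\le\eta$.

Condition on the frames and on $u'$, and put $\mathcal P'=\sum_{s'}u'_{s'}\mathcal P_{s'}$. Then
$$M^j=M^j(\mathcal P',\omega)+u_sV^j,\qquad V^j=M^j(\mathcal P_s,\omega)-M^j(\mathcal P',\omega).$$
Apply Lemma 1 to these $(D+3)(t+1)$ pencils, with total failure probability $\beta'$. Its conclusion holds for all approximate kernel vectors, including our data-dependent ones. Thus $|l^\top V^jr|\le K\eta$.

Since $M^j(\mathcal P_s,\omega)=M^j+(1-u_s)V^j$, we get
$$|\mathbb E_{\mathcal P_s}[Z^jp(Y)]|=|l^\top M^j(\mathcal P_s,\omega)\,r|\le(K+1)\eta .$$
Lemma 2(b) now gives the first bound in (4), and the case $j=0$ gives the second. $\blacksquare$

Call $C$ *$\theta$-dominant* for a multilinear $p$ at $v$ if $C$ maximizes $\theta^{|C|}|\partial_Cp(v)|$ over all subsets of $[D]$ and the empty set does not.

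**Lemma 4.** *Let $C$ be $\theta$-dominant for $p$ at $v$, and let $i=\min C$. If $|\tilde v_k-v_k|\le\theta/(2D)$ for all $k\ne i$, then $\mathrm{Root}(p,C,\tilde v)$ exists and lies within $5\theta$ of $v_i$.*

*Proof.* Put $\Gamma=|\partial_Cp(v)|>0$ and $\Delta=\tilde v-v$. Consider the affine function that defines the root. By Taylor expansion, its value at $y_i=v_i$ has magnitude
$$\Big|\sum_{B\subseteq[D]\setminus C}\partial_{(C\setminus\{i\})\cup B}\,p(v)\,\Delta^B\Big|\le\Gamma\theta\sum_B(2D)^{-|B|}\le\sqrt e\,\Gamma\theta .$$
Its slope is $\sum_B\partial_{C\cup B}\,p(v)\Delta^B$, which has magnitude at least $(2-\sqrt e)\Gamma$. Finally, $\sqrt e/(2-\sqrt e)<5$. $\blacksquare$

The last lemma shows that one branch serves all nearby frames.

**Lemma 5.** *Fix the data and $\theta$. Consider either of the following, for fixed $\Sigma$, $\hat\Sigma$ and $\mu$:*

- *$f_{\omega,\pi}=p_{\omega,\pi}$ and $v_\omega=G^\top\Sigma z$;*
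- *$f_{\omega,\pi}=p^{\hat\Sigma}_{\omega,\pi}$ and $v_\omega=G^\top\mu$.*

*Call $(\pi,C)$ valid at $\omega$ if $C$ is $\theta$-dominant for $f_{\omega,\pi}$ at $v_\omega$. Let one entry of $\omega$ be uniform on $[-1,1]$, with the others fixed. Adding $\tau$ to that entry changes the set of valid branches with probability at most $10tN^4\tau$.*

*Proof.* The entries of $L^{-1}$ and $R^{-1}$ are polynomials of degree at most $4t$ in $\omega$. So multiplying $\partial_Cf_{\omega,\pi}(v_\omega)$ by the positive quantity $\det L^{-1}\det R^{-1}$ gives a polynomial of degree at most $8tN+2t$.

Validity is determined by comparing the numbers $\theta^{2|C|}(\partial_Cf_{\omega,\pi}(v_\omega))^2$ for $|C|\le t$. There are at most $N$ pivots and $N^2$ pairs of sets. Hence validity is determined by the signs of at most $N^3$ polynomials of degree at most $20tN$.

A nonzero univariate polynomial has different signs at $x$ and $x+\tau$ only if it has a root in $[x,x+\tau]$. For each of our polynomials, this has probability at most $10tN\tau$. $\blacksquare$

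We now prove Theorem 1. Fix $s$, and abbreviate $\mu=\mu_s$ and $\Sigma=\Sigma_s$.

**The good event.** Each frame used by the algorithm is reached from a base frame by one or two moves of the kind in Lemma 5. Lines 3, 4 and 5 involve $(D+1)Dd$, $d+Dd^2$ and $Dd$ moves respectively, so there are at most $5D^2d^2$ moves in all. Apply Lemma 5 to them with $\theta=\theta_1,\theta_2,\theta_3$ respectively.

For line 5, take $\hat\Sigma$ to be a candidate from line 4 that is closest to $\Sigma$. This choice does not depend on $G''$.

By the choice of $\tau$, outside probability $\beta'$ no move changes the set of valid branches. Assume this, along with (3) and the conclusion of Lemma 3.

**Columns.** At the frame $(g_h,G')$, put $v=G'^\top\Sigma g_h$ and take the pivot from Lemma 3. Some derivative of order $t$ has weighted magnitude at least $\theta_1^t/7$. By (4), the empty set has weighted magnitude at most $\theta_1^t/25$. So some branch $(\pi,C)$ is valid, and it stays valid at every $(g_h,G'[i,k])$.

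Since $\|v\|_\infty\le d^2$, some $\tilde v\in\mathcal V$ has $\|\tilde v-v\|_\infty\le\theta_1/(2D)$. Passing to $G'[i,k]$ adds $\tau(\Sigma g_h)_k$ to $v_i$ and leaves the other coordinates unchanged. By Lemma 4, $\mathcal W_h$ contains a vector $w^h$ with
$$\|w^h-\Sigma g_h\|_\infty\le\frac{6\theta_1}\tau=\frac{\theta_2}{4dD}.$$

**Covariances.** In the same way, some branch is valid at $(z,G)$ with $\theta=\theta_2$, and hence at every $(z^j,G[i,k])$. For the vectors $w^h$ just found, $\|z^j\|_1\le2d$ gives $\|\tilde v^j-G^\top\Sigma z^j\|_\infty\le\theta_2/(2D)$. By Lemma 4, the root in line 4 is within $5\theta_2$ of
$$\langle g_i+\tau e_k,\Sigma z^j\rangle=\langle\Sigma g_i,z^j\rangle+\tau(\Sigma z)_k+\tau^2\Sigma_{kj}.$$
Thus some candidate, and so the closest one, satisfies
$$\|\hat\Sigma-\Sigma\|_\infty\le\frac{6\theta_2}{\tau^2}=\frac{\theta_3^2}{d^2D^2}\le\epsilon .$$

**Means.** At the frame $(0,G'')$, take the polynomial $p$ from Lemma 3. Put $f=p^{\hat\Sigma}$, $v=G''^\top\mu$ and $\Delta=G''^\top(\Sigma-\hat\Sigma)G''$. Then $\|\Delta\|_\infty\le\theta_3^2/D^2$, and
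$$\mathbb E_{\mathcal P_s}p(Y)=\Big[\exp\Big(\tfrac12\sum\nolimits_{i,k}\Delta_{ik}\partial_i\partial_k\Big)f\Big](v).$$

Suppose the empty set maximized $\theta_3^{|C|}|\partial_Cf(v)|$. Then $|f(v)|\ge\theta_3^t/7$, and the term of order $r$ in this exponential series has magnitude at most $|f(v)|\,2^{-r}/r!$. It would follow that
$$|\mathbb E_{\mathcal P_s}p(Y)|\ge(2-\sqrt e)\,\theta_3^t/7>\theta_3^t/20,$$
contradicting (4).

So some branch is valid at $(0,G'')$, and hence at every $(0,G''[i,k])$. The argument used for the columns now gives $\|\hat\mu-\mu\|_\infty\le6\theta_3/\tau=\epsilon$.

**Totals.** Over all sources, the failure probability is at most $\beta/3+2S\beta'=\beta$. There are at most $N^2$ branches, and $|\mathcal V|=(NQ)^{O(D)}$. So the list has at most $(N^2|\mathcal V|)^{D+3}=(NQ)^{O(D^2)}$ elements. Given the empirical moments, each element takes $(Nd)^{O(t)}$ operations. $\blacksquare$

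### A.3 Proof of Corollary 1

For the first claim, take $m=8b$, $a=4b$ and $D=78b$. Then
$$\binom{8b}{4b}\ge70^b,\qquad\binom{70b}b\ge70^b,\qquad\binom{9b+1}b\le(10e)^b\le28^b .$$
So (1) holds once $2.5^b\ge2(5b+1)S$, which is true for some $b=O(\log S)$. Also $N\le2^D=S^{O(1)}$.

For the second claim, fix an integer $b\ge4/c$, and take $a=2b$ and $D=m+m^2$. The left side of (1) is $\Omega_b(m^{2b})$ and the right side is $O_b(Sm^b)$. So some $m=O_b(S^{1/b})$ is admissible. This gives $t=3b$, $D^2=O_b(S^c)$ and $N=O_b(S^6)$. $\blacksquare$

### A.4 Proof of Theorem 2

Apply Corollary 1 with failure probability $\beta/2$ and accuracy a small constant times $\epsilon/(d\kappa)$. Discard candidates that violate $\hat\Sigma\succeq I/(2\kappa)$. By the formula for the KL divergence between Gaussians, each source has a remaining candidate $P$ with $\mathrm{KL}(\mathcal P_s\|P)\le\epsilon^2/4$.

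Let $p_1,\dots,p_J$ be the remaining densities, let $\bar p$ be their average, and put $\gamma=\epsilon^2/8$. For $w$ in the simplex, define
$$q_w=(1-\gamma)\sum\nolimits_iw_ip_i+\gamma\bar p .$$
Let $q$ be any mixture of the sources. By joint convexity of KL divergence, some $w$ has
$$\mathrm{KL}(q\|q_w)\le\epsilon^2/4-\ln(1-\gamma)\le\epsilon^2/2 .$$

For each $x$, the function $w\mapsto\ln(q_w(x)/\bar p(x))$ is concave, takes values in $[\ln\gamma,\ln J]$, and is $(J/\gamma)$-Lipschitz in $\ell_1$. By Hoeffding's inequality and a net of the simplex, $\mathrm{poly}(J/\epsilon)\log(2/\beta)$ fresh samples from $q$ estimate its expectation within $\epsilon^2/8$ for all $w$, with probability at least $1-\beta/2$.

Maximize the empirical average within $\epsilon^2/4$ by projected gradient ascent. This takes time polynomial in $J$, $d$, $1/\epsilon$ and the sample size. The result $\hat q$ has $\mathrm{KL}(q\|\hat q)\le\epsilon^2$, and Pinsker's inequality finishes the proof. $\blacksquare$

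### A.5 Proof of Theorem 3

We use two standard facts about a polynomial $f$ of degree at most two under a Gaussian $P$, with norms taken in $L^r(P)$:

- (Carbery and Wright 2001) If $\|f\|_2>0$, then $P(|f|\le x\|f\|_2)\le C_0\sqrt x$ for a universal $C_0$.
- (Hypercontractivity; Janson 1997) $\|f\|_r\le(r-1)\|f\|_2$ for $r\ge2$.

Expanding the exponential, the second fact gives
$$\|e^f-1\|_2\le\sum\nolimits_{k\ge1}(2e\|f\|_2)^k\le11\|f\|_2\qquad\text{if }\|f\|_2\le1/11.\tag{5}$$

**Lemma 6.** *There is a universal $c_0\in(0,1/100)$ with the following property. Let $\nu=\alpha P$ and $\nu'$ be positive multiples of nondegenerate Gaussians with $\|\nu'-\nu\|_1\le c_0\alpha$, and let $f=\ln(d\nu'/d\nu)$. Then $\|e^f-1\|_2=O(\|e^f-1\|_1)$. Moreover, $|\nu'-\nu|(B)\le\|\nu'-\nu\|_1/10$ whenever $P(B)\le c_0$.*

*Proof.* Put $\Delta=\|e^f-1\|_1\le c_0$. By Markov's inequality, $|f|\le4\Delta$ with probability at least $1/2$. So $\|f\|_2=O(\Delta)$ by the Carbery–Wright inequality, and (5) gives the first claim. The second follows from Cauchy–Schwarz when $c_0$ is small. $\blacksquare$

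We now prove Theorem 3, identifying distributions with their densities. Put $\underline u=\beta/(3S\phi)$. All weights exceed $\underline u$ except with probability $\beta/3$.

Let $\xi=c_1/S^2$ and $\epsilon_0=c_2\,\epsilon\,\xi\,\underline u$, where $c_1$ and then $c_2$ are small universal constants. The hypothesis on $\zeta$ lets us assume $\zeta\le c_2\xi\underline u$.

Run the algorithm of Theorem 2 with accuracy $\epsilon_0$ and failure probability $\beta/3$. It gives $\hat q$ with $\|\hat q-\mathcal P\|_1\le2\epsilon_0$, and a list that contains each source within total variation $\epsilon_0$. Every further quantity that we compute is a bounded expectation under known Gaussian mixtures. We estimate these by simulation, with total failure probability $\beta/3$.

**Filtering.** Consider the candidates $\nu=\alpha P$, with $P$ in the list and $\alpha\in\epsilon_0\mathbb Z\cap[\underline u/2,1]$. Let
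$$A_\nu=\{x:|\ln(\hat q(x)/\nu(x))|\le\xi\}.$$
Estimate $P(A_\nu)$ within $0.05$, and keep $\nu$ if the estimate is at least $0.8$.

To analyze this test, note that for positive densities $g$ and $h$, the set where $|\ln(g/h)|>\xi/2$ has mass at most $4\|g-h\|_1/\xi$ under each of them. Let $q_0$ equal $u_s\mathcal P_s$ on $R_s$, so that $\|\hat q-q_0\|_1\le\zeta+2\epsilon_0$. Then the set
$$B=\{|\ln(\hat q/q_0)|>\xi/2\}$$
has mass at most $12c_2\underline u$ under both $\hat q$ and $q_0$.

*Each source has a kept candidate $\nu_s^*$ with $\|\nu_s^*-u_s\mathcal P_s\|_1\le3\epsilon_0$.* A candidate this close exists. The complement of $A_{\nu_s^*}$ lies in the union of $R_s^c$, $B\cap R_s$, and the set where $|\ln(\nu_s^*/u_s\mathcal P_s)|>\xi/2$. Each of these has $\mathcal P_s$-probability $O(c_2)$. So $\nu_s^*$ passes the test.

*Each kept candidate is within $c_0u_s$ of some $u_s\mathcal P_s$.* On $A_\nu$ we have $\nu\le2\hat q$, so $P(A_\nu\cap B)\le48c_2\le1/4$. Since $P(A_\nu)\ge3/4$, some $s$ has $P(A_\nu\cap R_s\setminus B)\ge1/(2S)$. On this set, the quadratic polynomial $f=\ln(u_s\mathcal P_s/\nu)$ satisfies $|f|\le3\xi/2$. The Carbery–Wright inequality gives $\|f\|_{L^2(P)}\le6C_0^2c_1$. For small $c_1$, (5) yields $\|u_s\mathcal P_s-\nu\|_1\le c_0\alpha/2$. This forces $\alpha\le2u_s$, which proves the claim.

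Distinct sources are at total variation distance at least $1-2\zeta$. So pairwise distances split the kept candidates into exactly $S$ groups, one for each source.

**Local search.** Pick one $\nu_s$ from each group, and let $\Psi=\|\hat q-\sum_s\nu_s\|_1$. Estimate all values of $\Psi$ within $\epsilon_0$. Replace some $\nu_s$ by another member of its group whenever this lowers the estimate by at least $3\epsilon_0$. The search stops after $O(1/\epsilon_0)$ replacements. At that point no replacement lowers $\Psi$ by more than $5\epsilon_0$.

Let $\delta_s=\nu_s-u_s\mathcal P_s$ and $E=\sum_s\|\delta_s\|_1$. Lemma 6 gives $|\delta_s|(R_s^c)\le\|\delta_s\|_1/10$. Put $o_s=\sum_{s'\ne s}\delta_{s'}$. The difference $|\delta_s+o_s|-|o_s|$ is at least $|\delta_s|-2|o_s|$ on $R_s$, and at least $-|\delta_s|$ elsewhere. Integrating and summing over $s$,
$$\sum\nolimits_s\big(\|\delta_s+o_s\|_1-\|o_s\|_1\big)\ge(0.9-0.2-0.1)E=0.6E .$$
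So for some $s$, replacing $\nu_s$ by $\nu_s^*$ lowers $\Psi$ by at least $0.6E/S-7\epsilon_0$. At termination we therefore have $E\le20S\epsilon_0$.

Write the final candidates as $\nu_s=\hat u_s\hat{\mathcal P}_s$. Then $|\hat u_s-u_s|\le E$ and $\mathrm{TV}(\hat{\mathcal P}_s,\mathcal P_s)\le E/\underline u\le c_0\epsilon$.

**Risks.** The claim for bounded losses follows directly from the total variation bound. A least-squares loss $g$ is a nonnegative quadratic polynomial in the data, so $\|g\|_2=O(\|g\|_1)$ by the Carbery–Wright inequality. Lemma 6 and Cauchy–Schwarz then give
$$|\mathbb E_{\hat{\mathcal P}_s}g-\mathbb E_{\mathcal P_s}g|\le O(\epsilon)\,\mathbb E_{\mathcal P_s}g$$
for all such $g$ at once, with a small implied constant when $c_2$ is small. This proves the last claim. $\blacksquare$

### A.6 Proof of Theorem 4

Put $T^2=\Lambda/3$. We describe the sources before dividing all data by $T$. After that rescaling, they satisfy Assumption 1.

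**The sources.** The first $S-1$ sources are $\mathcal N(y,I)$ for $y\in T^{-1}\mathbb Z^d\cap[-T,T]^d$, with repetitions as needed. There are at most $\Lambda^d$ such points.

The last source is $\mathcal N(0,\Sigma)$. Its diagonal entries equal $5/2$. Its off-diagonal entries lie on a grid of spacing $3\epsilon T^2$ in $[-\frac1{2d},\frac1{2d}]$. The family $\mathcal F$ of these matrices has at least $(\epsilon d\Lambda)^{-d(d-1)/2}$ members, all satisfying $2I\preceq\Sigma\preceq3I$. After rescaling, an output pair satisfies (2) for at most one of them.

**The last source is nearly a mixture of the others.** Let $\varphi_\Sigma$ be the density of $\mathcal N(0,\Sigma)$. As a function of $y$, the product $\varphi_{\Sigma-I}(y)\varphi_I(x-y)$ equals $\varphi_\Sigma(x)$ times a Gaussian density with covariance at least $I/2$. Poisson summation gives
$$\Big|T^{-d}\sum_{y\in T^{-1}\mathbb Z^d}\varphi_{\Sigma-I}(y)\varphi_I(x-y)-\varphi_\Sigma(x)\Big|\le\varphi_\Sigma(x)\sum_{k\in\mathbb Z^d\setminus\{0\}}e^{-\pi^2T^2\|k\|^2}.$$

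A component centered outside $[-T,T]^d$ puts at least half its mass outside that cube. So these components have total weight $O(de^{-T^2/5})$. Discard them and normalize. For large $C$, this gives a probability vector $(\gamma_s)_{s<S}$ such that $\sum_s\gamma_s\mathcal P_s$ is within total variation $1/(4n)$ of $\mathcal N(0,\Sigma)$.

Substitute this mixture for the last source. The algorithm still lists $\Sigma$ with probability at least $1/4$.

**The weights reveal little about $\Sigma$.** Write $u_s=E_s/\sum_{s'}E_{s'}$ with independent standard exponentials $E_s$. After the substitution, the sampled mixture has weights proportional to $V_s=E_s+\gamma_sE_S$ for $s<S$.

Let $\mathbb P_0$ be the experiment in which the $V_s$ are independent standard exponentials. It does not depend on $\Sigma$. The likelihood ratio of $V$ with respect to $\mathbb P_0$ is
$$\int_0^\infty e^{-x}\prod_{s<S}e^{\gamma_sx}\,\mathbf 1[V_s\ge\gamma_sx]\,dx=\min_{s:\gamma_s>0}V_s/\gamma_s .$$
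Under $\mathbb P_0$ this minimum is a standard exponential, so its second moment is 2. Cauchy–Schwarz gives
$$\tfrac14\le\sqrt{2\,\mathbb P_0(\Sigma\text{ is listed})}.$$
Hence every $\Sigma\in\mathcal F$ is listed with probability at least $1/32$ under $\mathbb P_0$. Summing over $\mathcal F$ gives $J\ge|\mathcal F|/32$. $\blacksquare$
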